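\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[An almost linear Turing kernel for MAX CS CUT]{An almost linear Turing kernel for the max connected sides cut problem in general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected sides cut, or bond, of a connected graph is a cut whose two sides induce connected subgraphs. With unit weights, MAX CS CUT asks whether some bond has at least $k$ edges. This problem has no polynomial kernel unless NP $\subseteq$ coNP/poly. In this paper, we prove that it has a Turing kernel of size $k^{1+o(1)}$ in all graphs. The exponent is optimal under the Exponential Time Hypothesis. The reason is structural: for every $\eps>0$, a graph whose bonds have at most $k$ edges is obtained, by clique-sums of order $2^{O(1/\eps)}$, from graphs with $O_\eps(k^{1+\eps})$ vertices. For sums of bounded order, $\eps$ cannot be removed. We deduce both results from a polynomial time algorithm that finds a bond of almost linear size in $|T|$ whenever no small separator has many vertices of a given set $T$ on both sides.
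\end{abstract}

\maketitle

\section{Introduction}

The graph $G=(V,E)$ is always simple and connected, with at least two vertices, and $\log$ is the logarithm to base 2. Undefined terms can be found in \cite{BM}.

A \emph{connected sides cut}, or \emph{bond}, is the set of edges between the two classes of a partition $(R,B)$ of $V$ in which $G[R]$ and $G[B]$ are connected. MAX CS CUT is the problem of finding a bond of maximum weight. Here all weights are 1, and the decision version asks for a bond with at least $k$ edges. The problem is NP-hard even in planar graphs \cite{HV}. Duarte et al.\ \cite{Du} proved that it is fixed-parameter tractable in $k$, that it has no constant factor approximation unless P $=$ NP, and that it has no polynomial kernel unless NP $\subseteq$ coNP/poly.

Chaourar \cite{Ch1} solved MAX CS CUT in linear time in series parallel graphs, described the bonds of a 2-sum, and proposed to study larger classes. His method is to cut the graph along small separators and to solve the problem in the pieces. It was carried to $(K_5\backslash e)$-minor free graphs in \cite{Ch2,CJN,KT}, and it reduces the general problem to 3-connected graphs \cite{CJN}. We ask how far this method goes in an arbitrary graph: how small can the pieces be made, in terms of the size $k$ of a largest bond?

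For 2-sums, this is a question on the bonds of 3-connected graphs with $n$ vertices. Ding, Dziobiak and Wu \cite{DDW} proved that $k\geq \frac{2}{17}\sqrt{\log n}$ in such graphs, and conjectured a lower bound of order $n^{\log_3 2}$. In planar graphs that bound follows by duality from a theorem of Chen and Yu \cite{CY}, and it is attained by the duals of the graphs of Moon and Moser \cite{MM}. So 2-sums must sometimes leave pieces of size about $k^{1.58}$. Jansen \cite{Ja} used the theorem of Chen and Yu to obtain a polynomial Turing kernel for long cycles in planar graphs, the dual of our problem in that class; see also \cite{JPW}. In another direction, Bria\'nski, Joret and Seweryn \cite{BJS} proved that the treewidth is at most $k$. This gives pieces of linear size, but the separators may be as large as the pieces. We show that separators of bounded size already give pieces of almost linear size.

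We need some definitions. A set of vertices is \emph{connected} if it is nonempty and induces a connected subgraph. Two disjoint sets \emph{touch} if an edge joins them, and $N(U)$ is the set of vertices outside $U$ with a neighbor in $U$. We identify a bond $\Omega$ with its partition $(R,B)$, and call $R$ \emph{red} and $B$ \emph{blue}. For $Z\subseteq V$, we write $\Omega[Z]$ for the number of edges of $\Omega$ with at least one end in $Z$.

A \emph{separation} is a pair $(X,Y)$ with $X\cup Y=V$ and no edge between $X\backslash Y$ and $Y\backslash X$. Its \emph{order} is $|X\cap Y|$. A set $T\subseteq V$ is \emph{$(q,K)$-unbreakable} if every separation $(X,Y)$ of order at most $K$ has $|X\cap T|\leq q$ or $|Y\cap T|\leq q$. This does not require large degrees: square grids and cubic expanders have unbreakable vertex sets. The unavoidable minors of graphs with large highly connected sets were determined by Geelen and Joeris \cite{GJ}; our concern is quantitative. The \emph{adhesion} of a tree-decomposition is the largest size of the intersection of two adjacent bags. A tree-decomposition of adhesion at most $K$ expresses $G$ by \emph{$K$-sums}, that is, clique-sums of order at most $K$, of graphs whose vertex sets are the bags. A \emph{Turing kernel of size $f(k)$} is a polynomial time algorithm that decides the problem with the help of an oracle for instances having at most $f(k)$ vertices and edges.

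Our results are the following, where $K\geq 2^{44}$ and $q\geq1$ are integers.
\begin{enumerate}
\item If $T$ is $(q,K)$-unbreakable, then a bond with at least
\[
\left(\frac{|T|}{4Kq}\right)^{1-22/\log K}
\]
edges can be found in polynomial time (Theorem \ref{main}).
\item If all bonds of $G$ have at most $k$ edges, then $G$ is obtained by $K$-sums from graphs with $O(K^6k^{1+44/\log K})$ vertices (Theorem \ref{sums}). For no fixed $K$ is the bound linear in $k$ (Theorem \ref{sharp}).
\item MAX CS CUT has a Turing kernel of size $k^{1+O(1/\log\log k)}$ (Theorem \ref{kernel}). It has none of size $o(k)$ unless the Exponential Time Hypothesis fails (Corollary \ref{eth}).
\end{enumerate}
We have not tried to optimize the constants.

Section 2 contains two splitting lemmas. In section 3 we combine them in a recursive local search that builds large bonds. We derive the decomposition in section 4 and the Turing kernel in section 5, and section 6 lists open questions.

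\section{Anchored sets split into small regions}

From now on, $q\geq 1$ and $K\geq 2^{44}$ are integers, and
\[
\eps=\frac{22}{\log K}\leq\frac12 .
\]
Let $T\subseteq S\subseteq V$. We say that $T$ is \emph{anchored in $S$} if
\begin{equation}\label{anch}
|U\cap T|\leq q\quad\text{for every } U\subseteq S \text{ with } |N(U)|\leq K.
\end{equation}
The neighborhood is taken in the whole graph $G$. Hence, if $T$ is anchored in $S$, $T'\subseteq T$ and $T'\subseteq S'\subseteq S$, then $T'$ is anchored in $S'$. This is what allows an induction.

A \emph{frame} is a partition $(R_0,B_0,S)$ of $V$, with $S$ possibly empty, such that $R_0$ and $B_0$ are connected and every component of $G[S]$ touches both of them. An \emph{extension} of the frame is a bond $(R,B)$ with $R_0\subseteq R$ and $B_0\subseteq B$.

Our first lemma rests on confluent flows. Consider a digraph in which each node must send a given nonnegative supply to a set of sinks. The \emph{load} of a node is its supply plus the flow entering it. A flow is \emph{confluent} if all the flow leaving any node uses a single arc.

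\begin{thm}[Chen et al.\ \cite{CKL}]\label{conf}
Given a flow to $K$ sinks with maximum load $\lambda$, a confluent flow with the same supplies and maximum load at most $(1+\ln K)\lambda$ can be found in polynomial time.
\end{thm}

\begin{lem}\label{cells}
Let $S\neq V$ be connected, let $T$ be anchored in $S$, and let $m=|T|>2Kq$. Then $S$ can be partitioned in polynomial time into connected sets, called \emph{cells}, each of which touches $V\backslash S$ and contains at most $m/(24\sqrt K)$ vertices of $T$.
\end{lem}

\begin{proof}
Orient every edge of $G[S]$ both ways. Add $K$ sinks, with an arc to each sink from each vertex of $S$ that has a neighbor outside $S$. Give supply 1 to the vertices of $T$, and 0 to the other nodes.

We claim that some flow has maximum load at most $m/K$. Say that a set $X$ of nodes \emph{blocks} $v$ if it meets every path from $v$ to a sink. By the max-flow min-cut theorem, it suffices to show that $X$ blocks at most $|X|m/K$ vertices of $T$. This is clear if $X=\emptyset$ or $|X|\geq K$. Otherwise some sink is not in $X$. Then the set $U$ of blocked vertices of $S\backslash X$ has no neighbor outside $S$, and so $N(U)\subseteq X$. By (\ref{anch}), $X$ blocks at most $|X|+q\leq 2q|X|\leq |X|m/K$ vertices of $T$. The claim follows.

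Theorem \ref{conf} gives a confluent flow in which every sink receives at most $(1+\ln K)m/K\leq m/(24\sqrt K)$ units. The paths followed by the supplies form disjoint trees rooted at the sinks. Deleting the sinks leaves disjoint connected subsets of $S$ that cover $T$ and have the two required properties. Since $S$ is connected, its remaining vertices can be added one at a time to a set that they touch.
\end{proof}

The second lemma finds many disjoint regions in one side of a bond, each of which can be recolored on its own. They need not be recolorable simultaneously. The shrinking step in Case 2 is a version of Tutte's argument for nonseparating paths \cite{Tu}.

\begin{lem}\label{regions}
Let $(R,B)$ be a bond, and let $A_0,A_1,\dots,A_p$ be a partition of $R$ into connected sets such that $A_1,\dots,A_p$ touch $B$. Let $T$ be a nonempty set anchored in $R\backslash A_0$, with $|A_j\cap T|\leq a$ for all $j$. Then we can find in polynomial time pairwise disjoint sets $Z_i\subseteq R\backslash A_0$ and nonempty sets $T_i\subseteq T\cap Z_i$, with
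\[
|T_i|\leq 24a \quad\text{and}\quad \sum_i|T_i|\geq \frac{|T|}{24},
\]
and for each $i$ one of the following:
\begin{itemize}
\item[(a)] a frame $(R\backslash W,B,W)$ with $T_i\subseteq W\subseteq Z_i$;
\item[(b)] a bond $\Omega'$ that agrees with $(R,B)$ outside $Z_i$ and satisfies $\Omega'[Z_i]\geq |T_i|/(2q)$.
\end{itemize}
\end{lem}

\begin{proof}
We call $A_1,\dots,A_p$ the \emph{parts}. For a part $A$, let $D(A)$ be the complement in $R$ of the component of $G[R\backslash A]$ that contains $A_0$. It is a union of parts. Both $D(A)$ and $R\backslash D(A)$ are connected, and
\begin{equation}\label{gate}
\text{every path of $G[R]$ from $D(A)$ to $R\backslash D(A)$ meets $A$.}
\end{equation}
If a part $A'\neq A$ lies in $D(A)$, then $D(A')\subseteq D(A)\backslash A$, because $A\cup (R\backslash D(A))$ is connected, contains $A_0$ and avoids $A'$. If $A'\not\subseteq D(A)$ and $A\not\subseteq D(A')$, then $D(A)$ and $D(A')$ are disjoint by (\ref{gate}). So the parts form a rooted forest in which $D(A)$ is the union of $A$ and its descendants.

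Call $A$ \emph{heavy} if $|D(A)\cap T|>24a$, and \emph{light} otherwise. We distinguish two cases. In both, pairs with $T_i=\emptyset$ are dropped at the end.

\smallskip\noindent\textbf{Case 1:} the light parts contain at least half of $T$. Let the $Z_i$ be the maximal sets $D(A)$ with $A$ light, and let $T_i=T\cap Z_i$. Then (a) holds with $W=Z_i$.

\smallskip\noindent\textbf{Case 2:} the heavy parts contain at least half of $T$. They form a forest with at most $|T|/(24a)$ leaves. Delete the edges from each part with two or more heavy children to these children. This cuts the heavy forest into at most $|T|/(12a)$ downward paths. The first part and the last two parts of all these paths together contain at most $|T|/4$ vertices of $T$. So the other heavy parts contain at least $|T|/4$ vertices of $T$. Among them, select those whose position on their path lies in one residue class modulo 3, chosen so that the selected parts contain at least $|T|/12$ vertices of $T$.

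Let $A$ be a selected part, and let $A^-,A,A^+,A^{++}$ be consecutive on its path. Put
\[
X=R\backslash D(A^-),\qquad Y=D(A^{++}),\qquad Z=R\backslash (X\cup Y).
\]
The set $Z$ consists of $A^-$, $A$, $A^+$ and the light parts whose nearest heavy ancestor is one of these three. Hence different selected parts give disjoint sets $Z$. It remains to obtain (a) or (b) for $Z$ and a subset containing at least half of $A\cap T$.

We maintain a partition $Z=F\cup W$ such that $H=G[X\cup F\cup Y]$ is connected and every component of $G[W]$ touches $B$. Initially $F=Z$. Let $I$ be the set of vertices of $F$ with a neighbor in $W\cup B$. Suppose that some $v\in I$ does not separate $X$ from $Y$ in $H$. As $X$ and $Y$ are connected, one component of $H-v$ contains both. We move $v$ and all the other components of $H-v$ to $W$. The moved set is connected and touches $W\cup B$, so both properties are kept. We repeat this until every vertex of $I$ separates $X$ from $Y$ in $H$. Since $R$ is connected, $(R\backslash W,B,W)$ is a frame. If $W$ contains at least half of $A\cap T$, then (a) holds for $A\cap T\cap W$.

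Otherwise we bound $|A\cap T\cap F|$. We first observe:
\begin{quote}
$(*)$ if $u\in F\backslash I$ lies in a part $P$, then the component of $H-I$ containing $u$ has a neighbor in $I\cap P$.
\end{quote}
Indeed, follow a path in $P$ from $u$ to a vertex with a neighbor in $B$. A vertex of $F\backslash I$ can neither be the last one nor be followed by a vertex of $W$. So the path stays in $F\backslash I$ until it reaches $I$.

By (\ref{gate}), $F\neq\emptyset$, and so $I\neq\emptyset$ by $(*)$. Let $x_1,\dots,x_t$ be the vertices of $I$, in their order on a path of $H$ from $X$ to $Y$. None of them can be bypassed. Therefore a component of $H-I$ has at most two neighbors in $I$, and if it has two, they are consecutive. For the same reason, $x_1$ is the only neighbor in $I$ of the component containing $X$, and $x_t$ is the only one of the component containing $Y$.

These two components avoid $A$. If the first one met $A$, it would also meet $A^-$ by (\ref{gate}), and $(*)$ would give $x_1\in A\cap A^-$. If the second one met $A$, it would also meet $A^+$, and we would get $x_t\in A\cap A^+$.

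All other components of $H-I$ lie in $F\backslash I$, so all their neighbors in $G$ belong to $I$. Let $U_j$ be the union of those whose first neighbor is $x_j$. Then $|N(U_j)|\leq2$, and $|U_j\cap T|\leq q$ by (\ref{anch}). Thus $|A\cap T\cap F|\leq t+tq\leq 2qt$. The bond $(R\backslash W,B\cup W)$ has an edge with red end $x_j$ for every $j$. So (b) holds for $A\cap T\cap F$.
\end{proof}

\section{Unbreakable sets force almost linear bonds}

Put
\[
g(x)=\left(\frac{x}{2Kq}\right)^{1-\eps}.
\]
The function $g$ is increasing and subadditive, and $g(x)/x$ is decreasing.

The algorithm below improves a bond by recoloring one region at a time. It needs the bond to stay spread over the cells, and we measure this as follows. Suppose that a frame $(R_0,B_0,S)$, a set $T\subseteq S$ and a partition of $S$ into cells are given. Write $m=|T|$ and $\gamma=g(m)$. For an extension $\Omega$, a cell is \emph{active} if it contains an end of an edge of $\Omega$. Let $\alpha(\Omega)$ be the number of vertices of $T$ in active cells. For every active cell, fix one edge of $\Omega$ with an end in it, and call the red end of this edge the \emph{witness} of the cell. For a set $Z$ of red vertices, let $d(Z)$ be the number of vertices of $T$ in active cells whose witness is in $Z$. The \emph{cost} of $Z$ is
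\[
c(Z)=\Omega[Z]+\frac{4\gamma}{m}\,d(Z).
\]

\medskip
\noindent EXTEND Algorithm:

\noindent Input: A frame $(R_0,B_0,S)$ and a set $T$ anchored in $S$.

\noindent Output: An extension $\Omega=(R,B)$ with $\Omega[S]\geq g(|T|)$.
\begin{enumerate}
\item[1)] If $S$ is not connected, color each component $C$ of $G[S]$ by calling EXTEND on $(R_0\cup(S\backslash C),B_0,C)$ and $T\cap C$, and return the result.
\item[2)] If $m\leq 2Kq$, return $(R_0\cup S,B_0)$.
\item[3)] Partition $S$ into cells by Lemma \ref{cells}.
\item[4)] Let $\Omega$ be whichever of $(R_0\cup S,B_0)$ and $(R_0,B_0\cup S)$ has the larger $\alpha$.
\item[5)] While $\Omega[S]<\gamma$, do steps 6 to 10.
\item[6)] Name the colors so that at least half of the vertices of $T$ in active cells are red. Let $T'$ be the set of these red vertices.
\item[7)] Take $R_0$ and the components of $G[R\cap C]$ for all active cells $C$. Grow these sets into a partition of $R$ into connected sets $A_0\supseteq R_0,A_1,\dots,A_p$.
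\item[8)] Apply Lemma \ref{regions} to $T'$ with $a=m/(24\sqrt K)$.
\item[9)] Choose $i$ with $g(|T_i|)\geq 2c(Z_i)$.
\item[10)] In case (a), replace $\Omega$ by the output of EXTEND on $(R\backslash W,B,W)$ and $T_i$. In case (b), replace $\Omega$ by $\Omega'$.
\item[11)] Return $\Omega$.
\end{enumerate}

\begin{thm}\label{extend}
EXTEND returns an extension $\Omega$ with $\Omega[S]\geq g(|T|)$. Its running time is bounded by a polynomial in $|V|$ that does not depend on $q$ or $K$.
\end{thm}

\begin{proof}
We use induction on $m$, treating connected sets $S$ first for each value of $m$. We also prove that the loop is executed at most $m^2$ times, recursive calls included.

In step 1, no edge joins two components of $G[S]$. So every red component of $G[C]$ touches $R_0$, and every blue one touches $B_0$. The combined coloring is therefore an extension, and both bounds follow by summation. Step 2 is correct because $g(m)\leq1$ there. Now let $S$ be connected and $m>2Kq$. Define
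\[
\Phi(\Omega)=\Omega[S]+\frac{4\gamma}{m}\,\alpha(\Omega).
\]
Every cell touches $R_0$ or $B_0$. Hence $\alpha(\Omega)\geq m/2$ and $\Phi(\Omega)\geq2\gamma$ after step 4. We show that each pass through the loop is well defined and increases $\Phi$ by at least $g(|T_i|)/2$.

At the start of a pass, $\Omega[S]<\gamma$ and $\Phi(\Omega)\geq 2\gamma$. So $\alpha(\Omega)\geq m/4$ and $|T'|\geq m/8$. Let $C$ be an active cell. If $C\subseteq R$, then $C$ touches $B$ because it is active. Otherwise every component of $G[R\cap C]$ touches $B$ because $C$ is connected. The sets of step 7 can be grown to cover $R$, since $R$ is connected, and this adds no vertex of $T'$ to any of them. Finally $R\backslash A_0\subseteq S$. So Lemma \ref{regions} applies, and gives
\[
|T_i|\leq \frac{m}{\sqrt K},\qquad \sum_i|T_i|\geq\frac{m}{192}.
\]
As $g(x)/x$ is decreasing and $K^{\eps/2}=2^{11}$, we obtain
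\begin{equation}\label{gain}
\sum_i g(|T_i|)\geq \frac{m}{192}\cdot\frac{g(m/\sqrt K)}{m/\sqrt K}=\frac{2^{11}}{192}\,\gamma>10\gamma .
\end{equation}
The sets $Z_i$ are disjoint subsets of $R\cap S$, and every edge of $\Omega$ has exactly one red end. Hence
\[
\sum_i c(Z_i)\leq \Omega[S]+4\gamma<5\gamma ,
\]
and the index of step 9 exists.

The new bond agrees with $\Omega$ outside $Z_i\subseteq S$, so it is an extension. It has at least $g(|T_i|)$ edges with an end in $Z_i$. In case (a) this holds by induction, since $T_i$ is anchored in $W$ and $|T_i|<m$. In case (b) it holds because $\lceil x/(2q)\rceil\geq g(x)$ for $x>0$. An edge with no end in $Z_i$ is in the new bond exactly when it is in $\Omega$. In particular, a cell whose witness is not in $Z_i$ stays active. Thus $\Phi$ increases by at least $g(|T_i|)-c(Z_i)\geq g(|T_i|)/2$, as claimed.

Let $m_1,m_2,\dots$ be the values of $|T_i|$ chosen in the successive passes. At the start of each pass, $2\gamma\leq\Phi<5\gamma$. So the loop ends, and $\sum_j g(m_j)\leq 7\gamma$, where the last pass contributes at most $\gamma$. Moreover,
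\[
\sum_j \frac{m_j^2}{m^2}=\sum_j\frac{g(m_j)}{\gamma}\left(\frac{m_j}{m}\right)^{1+\eps}\leq\frac{7}{\sqrt K}\leq\frac12 .
\]
By induction, the total number of passes is at most $\sum_j(1+m_j^2)\leq m^2$. Each pass leads to at most $|V|+1$ calls before further passes begin, and every step takes polynomial time. The slack in (\ref{gain}) allows all values of $g$ to be replaced by rational upper approximations with relative error at most $1/100$.
\end{proof}

\begin{thm}\label{main}
If $T$ is $(q,K)$-unbreakable in $G$, then $G$ has a bond with at least $\left(|T|/(4Kq)\right)^{1-\eps}$ edges. Given $T$, such a bond can be found in polynomial time.
\end{thm}

\begin{proof}
If $|T|\leq4Kq$, any bond will do. Suppose that $|T|>4Kq$. We construct a frame.

For every vertex $v$, some component $C_v$ of $G-v$ has $|T\backslash C_v|\leq q$. Otherwise unbreakability shows that each component contains at most $q$ vertices of $T$. Then some union $U$ of components has $q<|U\cap T|\leq 2q$, and the separation $(U\cup\{v\},V\backslash U)$ gives a contradiction.

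Orient the tree of blocks and cut vertices as follows. At each cut vertex $v$, the edge leading to $C_v$ is directed away from $v$, and the other edges are directed towards $v$. A sink of this tree is a block $\Lambda$ with $\Lambda\backslash\{v\}\subseteq C_v$ for all $v\in\Lambda$. The sets $H_v=V\backslash C_v$, for $v\in \Lambda$, are connected, partition $V$, and contain at most $q$ vertices of $T$ each. In particular $|\Lambda|\geq3$, and $\Lambda$ is 2-connected.

By \cite{LEC}, $\Lambda$ has an ordering $v_1,\dots,v_s$ in which every vertex other than $v_1$ and $v_s$ has an earlier neighbor and a later neighbor. Let $R_0=H_{v_1}$. Let $B_0=H_{v_j}\cup\dots\cup H_{v_s}$, where $j$ is the largest index for which this set has more than $q$ vertices of $T$. Let $S=V\backslash(R_0\cup B_0)$. Following later neighbors shows that $B_0$ is connected and that every component of $G[S]$ touches it. Following earlier neighbors shows that every such component touches $R_0$. So $(R_0,B_0,S)$ is a frame, and $|S\cap T|\geq|T|-3q\geq|T|/2$.

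If $U\subseteq S$ and $|N(U)|\leq K$, then the second side of the separation $(U\cup N(U),V\backslash U)$ contains $B_0$, and hence more than $q$ vertices of $T$. So $|U\cap T|\leq q$. Thus $S\cap T$ is anchored in $S$, and Theorem \ref{extend} gives a bond with at least $g(|T|/2)$ edges.
\end{proof}

\section{Graphs with small bonds are $K$-sums of small graphs}

Consider a rooted tree-decomposition with bags $\beta_t$. Let $V_t$ be the union of the bags of $t$ and its descendants. Let $\sigma_t$ be the intersection of $\beta_t$ with the bag of its parent, with $\sigma_t=\emptyset$ at the root. The decomposition is \emph{compact} if, for every node $t$ other than the root, $V_t\backslash\sigma_t$ is connected and $N(V_t\backslash\sigma_t)=\sigma_t$.

\begin{thm}[Cygan et al.\ \cite{Cy}]\label{lean}
A compact rooted tree-decomposition of $G$ of adhesion at most $K$, in which every bag is $((K+1)^5,K)$-unbreakable in $G$, can be computed in time $2^{O(K\log K)}|V|^{O(1)}$.
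\end{thm}

\begin{thm}\label{sums}
If every bond of $G$ has at most $k$ edges, then $G$ has a tree-decomposition of adhesion at most $K$ whose bags have at most
\[
4K(K+1)^5\,k^{1+44/\log K}
\]
vertices. It can be computed in time $2^{O(K\log K)}|V|^{O(1)}$.
\end{thm}

\begin{proof}
Apply Theorem \ref{main} to each bag given by Theorem \ref{lean}, and use $1/(1-\eps)\leq1+2\eps$.
\end{proof}

A recursive construction in the style of \cite{MM} shows that the exponent must exceed 1.

\begin{thm}\label{sharp}
For every $K$ there are $\eta>0$ and arbitrarily large graphs $G$ whose bonds have $O(|V|^{1-\eta})$ edges, while every tree-decomposition of $G$ of adhesion at most $K$ has $V$ as a bag.
\end{thm}

\begin{proof}
Let $p=K+1$ and $d=\binom{2p}{p}$. We build a $d$-ary tree of cliques of size $2p$, of depth $h$. For each $p$-subset of a clique of depth less than $h$, add $p$ new vertices that form a child clique with this subset. The resulting graph has at least $d^h$ vertices. It is $(K+1)$-connected, which gives the statement on bags.

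Fix a bond. If the $p$-set shared by a clique and its child has only one color, then the other color, being connected, appears on only one side of this separator. Delete all such edges of the tree. Then all cliques that have both colors lie in a single component. Every clique has a $p$-subset with only one color, so this component has at most $2(d-1)^h$ nodes. Each clique contains at most $p^2$ edges of the bond. Hence the bond has at most $2p^2(d-1)^h$ edges.
\end{proof}

For the kernel we must also count the edges of a bag and the sets along which the rest of the graph is attached to it. For $\beta\subseteq V$, let $\mathcal N(\beta)$ be the family of all sets of size at most $K$ that are either $N(C)$ for a component $C$ of $G-\beta$, or the pair of ends of an edge of $G[\beta]$. Put $\nu(\beta)=|\beta|+|\mathcal N(\beta)|$ and $q'=q+K+(q+1)^K$.

\begin{lem}\label{count}
Let $\beta$ be $(q,K)$-unbreakable, and let $x=\left(\nu(\beta)/(4Kq')\right)^{1-\eps}$. If $x>2$, then a bond of $G$ with at least $x$ edges can be found in polynomial time.
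\end{lem}

\begin{proof}
Let $G'$ be obtained by subdividing each edge of $G[\beta]$ once. Every member of $\mathcal N(\beta)$ is the neighborhood of a component of $G'-\beta$. For each member, choose one such component and one vertex in it. Let $T$ consist of $\beta$ and the chosen vertices, so that $|T|=\nu(\beta)$.

Let $(X,Y)$ be a separation of $G'$ of order at most $K$. For each subdividing vertex in $X\cap Y$, add one of its neighbors to both sides, and then remove all subdividing vertices. This gives a separation of $G$ of order at most $K$. So we may assume that $|X\cap\beta|\leq q$. At most $K$ chosen components meet $X\cap Y$. Any other chosen component that meets $X$ has its neighborhood in $X\cap \beta$, and there are at most $(q+1)^K$ such neighborhoods. Hence $|X\cap T|\leq q'$, and $T$ is $(q',K)$-unbreakable in $G'$.

Theorem \ref{main} gives a bond of $G'$ with at least $x>2$ edges. Neither side is a single subdividing vertex, so each subdividing vertex has a neighbor on its own side. Contracting it into this neighbor gives a bond of $G$ of the same size.
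\end{proof}

The case $\beta=V$ gives an approximation algorithm.

\begin{cor}
If $V$ is $(q,K)$-unbreakable, then a bond with at least $\frac12\left(|E|/(4Kq')\right)^{1-\eps}$ edges can be found in polynomial time. For fixed $q$ and $K$, this approximates MAX CS CUT with unit weights within a factor $O(|E|^{\eps})$ in such graphs.
\end{cor}

\section{MAX CS CUT has an almost linear Turing kernel}

We follow the scheme of \cite{Ja}: decompose the graph, and let the oracle solve the pieces from the leaves to the root. The next lemma turns a question on a piece into an instance of MAX CS CUT. Its last step is a variant of a construction in \cite{Du}.

\begin{lem}\label{circuit}
From a Boolean circuit of size $s$ one can construct in polynomial time a graph with $O(s)$ vertices and edges, and an integer $k=O(s)$, such that the circuit is satisfiable if and only if the graph has a bond with at least $k$ edges.
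\end{lem}

\begin{proof}
The standard reductions from circuit satisfiability through not-all-equal satisfiability to MAX CUT in multigraphs have linear size \cite[Chapter 9]{Pa}. Replacing each edge by a path of length 3 increases the maximum cut by exactly 2 per edge. So we obtain a simple graph $H$ with $n_H$ vertices and $m_H$ edges, where $n_H+m_H=O(s)$, and an integer $j=O(s)$, such that the circuit is satisfiable if and only if $H$ has a cut with at least $j$ edges.

Add $p=2n_H+m_H+1$ isolated vertices to $H$. Then add two nonadjacent vertices $r$ and $b$, joined to all the other vertices. Every cut that separates $r$ from $b$ is a bond, and its size is $p+n_H$ plus the size of the cut that it induces in $H$. Any other bond has a side that is either one of the $p$ added vertices or a subset of $V(H)$, so it has fewer than $p$ edges. Take $k=p+n_H+j$.
\end{proof}

\begin{thm}\label{kernel}
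MAX CS CUT with unit weights, parameterized by the required number $k$ of edges, has a Turing kernel of size $k^{1+O(1/\log\log k)}$.
\end{thm}

\begin{proof}
We may assume that $2\leq k\leq|E|$. Let
\[
K=\max\{2^{44},\lceil\sqrt{\log k}\,\rceil\},\qquad q=(K+1)^5,
\]
and let $L$ be an integer between $4Kq'k^{1+2\eps}$ and twice this number. Then
\begin{equation}\label{size}
2^{O(K\log K)}L\log L=k^{1+O(1/\log\log k)}.
\end{equation}
Compute the decomposition of Theorem \ref{lean}, which takes polynomial time for this $K$. If some bag has $\nu(\beta_t)>L$, the answer is yes by Lemma \ref{count}. Assume that $\nu(\beta_t)\leq L$ for all $t$.

\smallskip\noindent\textbf{Tables.} A \emph{piece} is a subgraph $J$ with a \emph{boundary} $\sigma\subseteq V(J)$ of size at most $K$. Given a red and blue coloring of $V(J)$, a \emph{cluster} is a component of the subgraph of $J$ induced by one color. The \emph{type} of the coloring records:
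\begin{itemize}
\item the colors on $\sigma$;
\item which vertices of $\sigma$ lie in a common cluster;
\item for each color, whether 0, 1, or at least 2 of its clusters avoid $\sigma$.
\end{itemize}
There are $2^{O(K\log K)}$ types. The \emph{table} of the piece gives, for each type, the largest number of edges of $J$ with ends of different colors, truncated at $k$. The entry is $-\infty$ if the type does not occur.

Let $G_t$ be the piece with boundary $\sigma_t$ obtained from $G[V_t]$ by deleting the edges inside $\sigma_t$. At the root, $G_t=G$. The answer is yes exactly when the type with one red cluster and one blue cluster has entry $k$ there. We compute the tables of all $G_t$ from the leaves up.

The graph $G_t$ is the union of the vertex set $\beta_t$, the pieces $G_u$ for the children $u$ of $t$, and the edges of $G_t[\beta_t]$. We regard each such edge as a piece whose boundary is its two ends. These pieces are edge-disjoint, and each of them meets $\beta_t$ and the others only in its boundary. By compactness, all their boundaries belong to $\mathcal N(\beta_t)$. Two pieces with the same boundary can be merged, and the table of their union is found by trying all pairs of types. After merging, at most $L$ pieces remain.

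\smallskip\noindent\textbf{Queries.} Fix a type $\tau$ for $G_t$ and an integer $z$ with $0\leq z\leq k$. We describe a circuit that is satisfiable exactly when the entry of $\tau$ is at least $z$. Its inputs are a type for each piece and, for each $v\in\beta_t$, a color, a label $\ell(v)\in\beta_t$ and a rank in $\{0,\dots,L\}$. Call two vertices \emph{linked} if the type chosen for some piece puts them in a common cluster. The circuit checks that:
\begin{enumerate}
\item the chosen types agree with the colors, and their table entries are finite and sum to at least $z$;
\item linked vertices have equal labels, and every $v$ with $\ell(v)\neq v$ is linked to a vertex of smaller rank;
\item the resulting type of $G_t$ is $\tau$.
\end{enumerate}
Condition (2) can always be met. It forces each component of the graph of links to be labeled by one of its own vertices. These components are the intersections of $\beta_t$ with the clusters of $G_t$ that meet it. So two vertices of $\sigma_t$ lie in a common cluster exactly when their labels agree. The clusters that avoid $\sigma_t$ are those counted in the types of the pieces, together with one for each vertex $v=\ell(v)$ that is not the label of a vertex of $\sigma_t$. Thus (3) is checked by comparisons and counting.

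The tables and the boundaries are built into the circuit, and at most $K^2L$ pairs of vertices share a boundary. So the circuit has size $2^{O(K\log K)}L\log L$. By Lemma \ref{circuit} and (\ref{size}), one query of the announced size decides whether it is satisfiable. There are polynomially many triples $(t,\tau,z)$, and the theorem follows.
\end{proof}

\begin{cor}\label{eth}
Unless the Exponential Time Hypothesis fails, MAX CS CUT has no Turing kernel of size $o(k)$. So the exponent 1 in Theorem \ref{kernel} is best possible under this hypothesis.
\end{cor}

\begin{proof}
Lemma \ref{circuit} turns a 3-CNF formula with $s$ clauses into an instance with $k=O(s)$. Run the kernel, and answer each query by trying all partitions of its $o(s)$ vertices. This decides satisfiability in time $2^{o(s)}$, which contradicts the hypothesis by \cite{IPZ}.
\end{proof}

\section{Conclusion}

We have shown that an unbreakable set forces a bond of almost linear size. As a consequence, sums of bounded order reduce any graph to pieces that are only slightly larger than its largest bond, and MAX CS CUT has a Turing kernel of size $k^{1+o(1)}$. Three questions are left open. Our sums have order $2^{O(1/\eps)}$ for the exponent $1+\eps$, while the graphs of Theorem \ref{sharp} only require an order proportional to $\log(1/\eps)$; what is the right order? Is there a Turing kernel of size $O(k)$? Can MAX CS CUT be approximated within a factor $|V|^{\eps}$ in all graphs, for every $\eps>0$?

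\end{document}
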